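# A SHORT CONVERGENCE PROOF, UNDER CORRECTED HYPOTHESES, FOR AN INERTIAL TSENG ALGORITHM WITH A QUASIMONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kajola, Narain and Maharaj stated a strong convergence theorem for an inertial Tseng algorithm. The algorithm seeks a fixed point of a demimetric mapping $T$ that solves a quasimonotone variational inequality. We show that the theorem is false as printed, even on the real line. We then prove its full conclusion under three further conditions, on which the original argument relies without assuming them: common solutions are Minty solutions, $I-T$ is demiclosed at zero, and the relaxation parameters do not degenerate too quickly. None of the three can be omitted. The proof is short and self-contained. It needs no preliminary boundedness argument and no auxiliary lemma on recursive inequalities.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

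*Keywords:* Variational inequality, quasimonotone operator, Minty solution, demimetric mapping, strong convergence.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem, which goes back to Fichera [3] and Stampacchia [13], asks for a point of
$$VI(C,A)=\{q\in C:\ \langle Aq,x-q\rangle\ge0\ \ \forall x\in C\}.$$
The associated set of Minty solutions is
$$M(C,A)=\{q\in C:\ \langle Ax,x-q\rangle\ge0\ \ \forall x\in C\}.$$
For a continuous pseudomonotone operator the two sets coincide. For a quasimonotone operator the second may be smaller, or empty.

Korpelevich's extragradient method [6] handles monotone Lipschitz operators with two projections per step. Tseng [16] replaced the second projection by an explicit correction:
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n).$$
Liu and Yang [7] studied this method for quasimonotone operators, with adaptive step sizes and assuming that a Minty solution exists.

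One may also require the solution to lie in the fixed point set $F(T)$ of a mapping $T$, that is, in
$$\Gamma=F(T)\cap VI(C,A).$$
Takahashi and Toyoda [14] and Yin, Wu and Wen [20] gave weakly convergent methods for this problem. Thong and Hieu [15] obtained strong convergence for monotone operators by using Moudafi's viscosity step [9]. Uzor, Alakoya and Mewomo [17] treated pseudomonotone operators, with an inertial term in the spirit of [1].

Kajola, Narain and Maharaj [5, Theorem 3.7] assert that Algorithm 3.3 below converges strongly to a point $p=P_\Gamma f(p)$ when $A$ is quasimonotone, Lipschitz and sequentially weakly continuous, $T$ is demimetric and $f$ is a contraction. **That statement is false, so it cannot be proved as printed.** In Example 4.1 all its hypotheses hold and the iterates tend to $-\infty$. We prove the same conclusion, for the same algorithm, after adding the three conditions of Assumption 3.4. Remark 3.5 shows where the argument of [5] relies on each, and Section 4 shows that none can be dropped.

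The proof is simpler than the earlier ones known to us in two respects.

*The convergence argument.* The usual route, followed in [5], first proves boundedness, then derives a second recursion for squared distances, and finally applies a lemma of Saejung and Yotkaew [11]. That lemma combines ideas of Xu [18] and Maingé [8]. Another route, used by Aoyama [2] to simplify proofs for Halpern iterations, invokes a general convergence theorem for strongly quasinonexpansive sequences. We use one estimate for the unsquared distance, namely (3.9). At the indices where the distance fails to contract, it gives boundedness, vanishing residuals and a contradiction.

*The identification of weak limits.* The arguments in [5], [10, Lemma 4.3] and [21, Proposition 3.4] split into cases and perturb the test point along the moving vectors $Ay_k/\|Ay_k\|^2$. (The last two work under a weaker continuity assumption.) With the weak continuity assumed in [5], the fixed vector $Aq$ suffices, and the argument takes a few lines.

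Several ingredients are borrowed. The alternative in Lemma 2.1 is due to Liu and Yang [7] and has its roots in Hadjisavvas and Schaible [4]. The step size argument is standard; see [7]. The estimate for Tseng's step is classical [16], and we derive it from the viewpoint of Solodov and Svaiter [12]. Concentrating on indices at which the distance fails to decrease is Maingé's idea [8]. Dividing the residual by the viscosity parameter is also a known device (see, for example, [19]), and ratio conditions resembling (B3) occur for resolvent parameters in [22].

Section 2 contains the definitions and the lemma on weak limits, Section 3 the convergence theorem, and Section 4 the counterexamples.

## 2. PRELIMINARIES

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The metric projection onto a nonempty closed convex set $K$ is nonexpansive and satisfies
$$\langle x-P_Kx,\ y-P_Kx\rangle\le0\qquad(x\in H,\ y\in K).\tag{2.1}$$

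Let $A:H\to H$, and let $T:D\to H$ with $D\subset H$.

(a) $A$ is *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$. It is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ already implies this.

(b) $A$ is *sequentially weakly continuous* if $x_k\rightharpoonup x$ implies $Ax_k\rightharpoonup Ax$.

(c) $T$ is *$\eta$-demimetric*, where $\eta<1$, if $F(T)\neq\emptyset$ and
$$\langle x-q,\ x-Tx\rangle\ge\frac{1-\eta}{2}\|x-Tx\|^2\qquad(x\in D,\ q\in F(T)).\tag{2.2}$$

(d) $I-T$ is *demiclosed at zero* if $Tq=q$ whenever $x_k,q\in D$, $x_k\rightharpoonup q$ and $x_k-Tx_k\to0$.

Definition (a) is the standard one and is the one used in the proofs of [5], although the definition printed there has $x-y$ in place of $y-x$.

**Lemma 2.1.** *Let $A:H\to H$ be quasimonotone, continuous and sequentially weakly continuous. Then $M(C,A)\subset VI(C,A)$. Moreover, if $y_k\in C$, $y_k\rightharpoonup q$ and*
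$$\liminf_{k\to\infty}\langle Ay_k,x-y_k\rangle\ge0\qquad\forall x\in C,$$
*then $Aq=0$ or $q\in M(C,A)$. In both cases $q\in VI(C,A)$.*

*Proof.* The inclusion is Minty's classical observation: in the definition of $M(C,A)$ replace $x$ by $q+s(x-q)$, divide by $s$, and let $s\downarrow0$.

For the second assertion, $q\in C$ because $C$ is weakly closed. Suppose $Aq\ne0$. For $x\in C$ and $s>0$ put $v=x+sAq$. Since $Ay_k\rightharpoonup Aq$,
$$\liminf_{k\to\infty}\langle Ay_k,v-y_k\rangle\ge s\|Aq\|^2>0.$$
Quasimonotonicity gives $\langle Av,v-y_k\rangle\ge0$ for large $k$. Letting $k\to\infty$ and then $s\downarrow0$, we get $\langle Ax,x-q\rangle\ge0$. $\square$

## 3. MAIN RESULT

The first two assumptions and the algorithm are those of [5], apart from a clarification about domains.

**Assumption 3.1.**

- (A1) $C$ is a nonempty closed convex subset of $H$, and $C\subset D\subset H$.
- (A2) $f:D\to H$ is a contraction with constant $\kappa\in(0,1)$.
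- (A3) $T:D\to H$ is $\eta$-demimetric.
- (A4) $A:H\to H$ is quasimonotone, sequentially weakly continuous and $L$-Lipschitz, with $L>0$.
- (A5) $\Gamma=F(T)\cap VI(C,A)$ is nonempty.

**Assumption 3.2.**

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (C2) $\epsilon_n\ge0$ and $\epsilon_n/\alpha_n\to0$.
- (C3) $\beta_n\in(0,1-\eta)$.
- (C4) $\delta_n\ge0$ and $\sum\delta_n<\infty$.

**Algorithm 3.3.** Choose $\theta>0$, $\lambda_1>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$. For $n\ge1$ compute
$$\begin{cases}
\theta_n=\min\{\theta,\ \epsilon_n/\|x_n-x_{n-1}\|\},\\
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda_nAw_n),\\
z_n=y_n-\lambda_n(Ay_n-Aw_n),\\
t_n=(1-\beta_n)z_n+\beta_nTz_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)t_n,
\end{cases}\tag{3.1}$$
and
$$\lambda_{n+1}=\min\left\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+\delta_n\right\}.\tag{3.2}$$
A quotient with zero denominator is read as $+\infty$.

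In [5] the domain is $D=C$, although $x_n$ and $z_n$ need not stay in $C$. We allow any $D$ as in (A1) and consider any run for which the iteration is defined, that is, $x_n,z_n\in D$ for $n\ge1$. This is automatic when $D=H$. The only property of the inertial step that we use is
$$\|w_n-x_n\|\le\epsilon_n.\tag{3.3}$$

The following conditions are missing from the statement in [5].

**Assumption 3.4.**

- (B1) $\Gamma\subset M(C,A)$.
- (B2) $I-T$ is demiclosed at zero.
- (B3) $\alpha_n/\sigma_n\to0$, where $\sigma_n=\beta_n(1-\eta-\beta_n)$.

**Remark 3.5.** The proof of [5, Lemma 3.5] asserts the Minty inequality $\langle Ay_n,y_n-p\rangle\ge0$ for every $p\in\Gamma$, which is what (B1) supplies. Condition (B2) is invoked just before [5, (3.49)]. The passage from [5, (3.24)] to [5, (3.25)] relies on $\liminf\sigma_n>0$, which is stronger than (B3).

Condition (B1) holds if $A$ is pseudomonotone. It also holds if $A$ has no zero in $C\cap F(T)$, by Lemma 2.1 applied to constant sequences.

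**Lemma 3.6.** *Let Assumptions 3.1 and 3.2 hold. Then $\inf\lambda_n>0$, and*
$$\langle w_n-z_n,\ x-y_n\rangle\le\lambda_n\langle Ay_n,\ x-y_n\rangle\qquad\forall x\in C.\tag{3.4}$$
*If $p\in F(T)\cap M(C,A)$ and $\nu\in(\mu,1)$, then for all large $n$ we have $\|z_n-y_n\|\le\nu\|w_n-y_n\|$ and*
$$(1-\nu^2)\|w_n-y_n\|^2+\sigma_n\|z_n-Tz_n\|^2\le\|w_n-p\|^2-\|t_n-p\|^2.\tag{3.5}$$

*Proof.* By (3.2), $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, and $\lambda_n-\sum_{k<n}\delta_k$ is nonincreasing. Hence $\lambda_n$ has a positive limit, and for large $n$
$$\|z_n-y_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|w_n-y_n\|\le\nu\|w_n-y_n\|.$$
Since $w_n-\lambda_nAw_n-y_n=w_n-z_n-\lambda_nAy_n$, inequality (3.4) is an instance of (2.1). For $x=p\in M(C,A)$ its right side is nonpositive. Therefore
$$\begin{aligned}
\|w_n-p\|^2-\|z_n-p\|^2&=\|w_n-y_n\|^2-\|z_n-y_n\|^2-2\langle w_n-z_n,p-y_n\rangle\\
&\ge(1-\nu^2)\|w_n-y_n\|^2.
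\end{aligned}$$
By (2.2),
$$\begin{aligned}
\|z_n-p\|^2-\|t_n-p\|^2&=2\beta_n\langle z_n-p,z_n-Tz_n\rangle-\beta_n^2\|z_n-Tz_n\|^2\\
&\ge\sigma_n\|z_n-Tz_n\|^2.
\end{aligned}$$
Adding the two estimates gives (3.5). $\square$

**Theorem 3.7.** *Let Assumptions 3.1, 3.2 and 3.4 hold. Then $\Gamma$ is closed and convex, and every sequence $\{x_n\}$ generated by Algorithm 3.3 converges strongly to the unique point $p\in\Gamma$ with $p=P_\Gamma f(p)$.*

*Proof.* By (B1) and Lemma 2.1, $\Gamma=F(T)\cap M(C,A)$. A point $q\in C$ is fixed by $T$ exactly when it satisfies the inequality in (2.2) for all $x\in D$ (for the converse, take $x=q$). Thus $\Gamma$ is the set of $q\in C$ satisfying a family of continuous affine inequalities, so it is closed and convex. The contraction $P_\Gamma f$ of $\Gamma$ has a unique fixed point $p$. With $u=f(p)-p$, (2.1) gives
$$\langle u,q-p\rangle\le0\qquad\forall q\in\Gamma.\tag{3.6}$$

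Put $d_n=\|x_n-p\|$ and $\gamma=(1-\kappa)/2$. We claim that, for each $\rho>0$, there is $N$ such that
$$d_{n+1}\le\max\{\rho,\ (1-\gamma\alpha_n)d_n\}\qquad\forall n\ge N.\tag{3.7}$$
This proves the theorem. Indeed, induction gives $d_{n+1}\le\max\{\rho,\ d_N\prod_{k=N}^n(1-\gamma\alpha_k)\}$, the product tends to $0$ by (C1), and $\rho$ is arbitrary.

Suppose that, for some $\rho>0$, the inequality in (3.7) fails on an infinite set $J$ of indices. We may assume that the estimates of Lemma 3.6 hold on $J$. From now on, $n$ runs through $J$. Set
$$g_n=\|w_n-p\|-\|t_n-p\|\ge0,\qquad v_n=\frac{x_{n+1}-p}{d_{n+1}}.$$
Take the inner product of the unit vector $v_n$ with
$$x_{n+1}-p=\alpha_n\big(f(x_n)-f(p)\big)+(1-\alpha_n)(t_n-p)+\alpha_nu.$$
Since $\|t_n-p\|\le d_n+\epsilon_n-g_n$ by (3.3), we obtain
$$d_{n+1}\le(1-2\gamma\alpha_n)d_n+\epsilon_n-(1-\alpha_n)g_n+\alpha_n\langle u,v_n\rangle.\tag{3.8}$$
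But $d_{n+1}>(1-\gamma\alpha_n)d_n$ on $J$, so
$$\gamma d_n+(1-\alpha_n)\frac{g_n}{\alpha_n}<\langle u,v_n\rangle+\frac{\epsilon_n}{\alpha_n}.\tag{3.9}$$

The right side of (3.9) is bounded. Hence $d_n$ is bounded and $g_n=O(\alpha_n)$. The right side of (3.5) is then at most $2(d_n+\epsilon_n)g_n=O(\alpha_n)$. By (C1) and (B3),
$$w_n-y_n\to0,\qquad z_n-Tz_n\to0.$$
Consequently each of the differences
$$x_n-w_n,\quad w_n-y_n,\quad y_n-z_n,\quad z_n-t_n=\beta_n(z_n-Tz_n),\quad t_n-x_{n+1}=\alpha_n(t_n-f(x_n))$$
tends to $0$. For the last one, note that $t_n$ and $f(x_n)$ are bounded because $d_n$ is.

Pass to an infinite subset of $J$ along which $x_n\rightharpoonup q$ and $d_n\to d$. Then $y_n$, $z_n$ and $x_{n+1}$ also converge weakly to $q$, and $d=\lim d_{n+1}\ge\rho$. Since $w_n-z_n\to0$ and $\inf\lambda_n>0$, (3.4) and Lemma 2.1 give $q\in VI(C,A)$. By (B2), $Tq=q$. Thus $q\in\Gamma$.

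Finally, $v_n\rightharpoonup(q-p)/d$. Dropping the nonnegative term containing $g_n$ from (3.9) and passing to the limit, we get
$$0<\gamma d\le\frac{\langle u,q-p\rangle}{d},$$
which contradicts (3.6). This proves (3.7). $\square$

**Remark 3.8.** Condition (B1) was used only to produce a point $p\in F(T)\cap M(C,A)$ satisfying (3.6). If such a point is given, the same proof yields $x_n\to p$ without (B1), the other assumptions being kept.

## 4. EXAMPLES

In every example $H=C=D=\mathbb R$, so $VI(C,A)$ is the zero set of $A$. We take any $\theta>0$ and
$$\eta=0,\qquad\lambda_1=\mu=\tfrac12,\qquad\alpha_n=\frac1{n+19},\qquad\epsilon_n=\alpha_n^2,\qquad\delta_n=2^{-n}.$$
Except in Example 4.4, $\beta_n=\frac12$. For $\eta=0$, inequality (2.2) is equivalent to $|Tx-q|\le|x-q|$.

Each example satisfies Assumptions 3.1 and 3.2, and hence is a counterexample to [5, Theorem 3.7]. Each violates exactly one of (B1)–(B3).

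**Example 4.1** (Without (B1) the iterates may diverge). Let $Ax=|x|$, $T=I$ and $f\equiv0$. The operator $A$ is $1$-Lipschitz. Being nonnegative, it is quasimonotone, also under the sign convention printed in [5]. Here $\Gamma=\{0\}$ and $M(C,A)=\emptyset$.

If $w_n<0$ and $\lambda_n=\frac12$, then $y_n=\frac32w_n$, $t_n=z_n=\frac74w_n$ and $\lambda_{n+1}=\frac12$. Start from $x_0=x_1=-1$. If $x_n\le x_{n-1}<0$, then $w_n\le x_n$, and so
$$x_{n+1}=\tfrac74(1-\alpha_n)w_n\le\tfrac32x_n.$$
By induction, $x_n\le-(3/2)^{n-1}\to-\infty$.

**Example 4.2** ((B1) cannot be replaced by $F(T)\cap M(C,A)\ne\emptyset$). Let $Ax=\min\{x,|x-1|\}$, $T=I$ and $f\equiv1$. The operator $A$ is $1$-Lipschitz. It is negative on $(-\infty,0)$ and nonnegative elsewhere, hence quasimonotone. We have $\Gamma=\{0,1\}$ and $M(C,A)=\{0\}$, and the only solution of $p=P_\Gamma f(p)$ is $p=1$.

Start from $x_0=x_1=\frac14$. Suppose that $\lambda_n=\frac12$ and $\alpha_n\le x_n\le\frac9{20}$. Then $0<w_n<\frac12$ by (3.3). Hence $y_n=\frac12w_n$, $t_n=z_n=\frac34w_n$, $\lambda_{n+1}=\frac12$ and
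$$\alpha_{n+1}\le x_{n+1}=\alpha_n+\tfrac34(1-\alpha_n)w_n\le\tfrac1{20}+\tfrac38<\tfrac9{20}.$$
So $x_n\le\frac9{20}$ for all $n$, and $x_n\not\to p$.

**Example 4.3** ((B2) cannot be omitted). Let $A=0$ and $f\equiv2$. Put $Tx=1$ for $x>1$ and $Tx=0$ for $x\le1$. Then $\Gamma=F(T)=\{0\}$ and $|Tx|\le|x|$, but $I-T$ is not demiclosed at zero, as is seen by letting $x\downarrow1$.

Start from $x_0=x_1=2$. If $x_n\ge1+\alpha_n$, then $z_n=w_n>1$. Hence $t_n>1$ and $x_{n+1}>1+\alpha_n>1+\alpha_{n+1}$. Thus $x_n>1$ for all $n$, and the iterates stay away from $\Gamma$.

**Example 4.4** ((B3) cannot be weakened to boundedness of $\alpha_n/\sigma_n$). Let $A=0$, $T=0$, $f\equiv1$ and $\beta_n=\alpha_n$. Then $\Gamma=\{0\}$ and $\alpha_n/\sigma_n\to1$.

Start from $x_0=x_1=1$. If $x_n\ge\frac13$, then by (3.3)
$$x_{n+1}=\alpha_n+(1-\alpha_n)^2w_n\ge\alpha_n+\frac{1-2\alpha_n}{3}-\alpha_n^2\ge\frac13.$$
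Thus $x_n\ge\frac13$ for all $n$, and again the iterates stay away from $\Gamma$.
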